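# SINGULARITY OF NONCOMMUTATIVE POLYNOMIALS ON LARGE SYMMETRIC MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonzero noncommutative polynomial takes invertible values on real symmetric matrices whose size is a large power of two. Klep and Povh use this fact in their duality theory for constrained trace optimization. We determine how far it extends to other large sizes. Let $f$ have degree $d\ge1$. Even sizes $k>d$ cause no difficulty. For odd $k>6d$, we prove that $f$ is singular on all tuples of symmetric $k\times k$ matrices if and only if it has a factor $p$ such that $pq$ is skew-symmetric for some polynomial $q$ with constant term $1$. The generic rank is then $k-1$. Examples show that $q$ cannot be omitted, and that a size bound independent of the number of variables must grow linearly with $d$.

For an indecomposable homogeneous linear pencil of size $N$ and $k>\binom N2$, we show that the determinant on symmetric $k\times k$ matrices is irreducible, a constant times the square of an irreducible Pfaffian, or zero, and we determine which case occurs.

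*Key words and phrases.* noncommutative polynomial, symmetric matrices, generic rank, free skew field, linear pencil, Pfaffian, strict feasibility.

## 1. Introduction

Arguments in free real algebraic geometry often require a tuple of real symmetric matrices at which a given nonzero noncommutative (nc) polynomial is invertible. In the work of Klep and Povh on trace optimization, such tuples come from [KP16, Lemma 4.5 and Proposition 4.6]. They yield strictly feasible points [KP16, Lemma 4.11], and through these the closedness of truncated quadratic modules and the absence of a duality gap. The tuples produced there, and earlier in [HHLM08], have size a power of two, because for these sizes generic symmetric matrices generate a domain [PS76]. Some restriction is unavoidable: $X_1X_2-X_2X_1$ takes skew-symmetric values, so it is singular in every odd size.

Much more is known without the symmetry requirement. By Amitsur's theorem, a polynomial that is not an identity for $m\times m$ matrices takes invertible values on them. Derksen and Makam [DM17] bound the size needed to make a linear pencil invertible. Helton, Klep and Volčič [HKV18, HKV22] prove that determinants of irreducible complex polynomials and indecomposable pencils are irreducible in large sizes. These results pass to hermitian matrices by Zariski density. Real symmetric matrices are not Zariski dense, and we know of no earlier description of the polynomials that are singular on them in odd size.

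### 1.1. Contribution and reader's guide

Call a nonzero nc polynomial $p$ *quasi-skew* if $(pq)^*=-pq$ for some nc polynomial $q$ with $q(0)=1$. Let $r_k(f)$ be the largest rank that $f$ attains on real symmetric $k\times k$ matrices. In Section 3 we prove that, for $\deg f=d\geq1$ and $k>6d$,

$$
r_k(f)=\begin{cases}k-1&\text{if $k$ is odd and $f$ has a quasi-skew factor,}\\ k&\text{otherwise.}\end{cases}
$$

Thus the singularity of odd skew-symmetric matrices is the only obstruction in this range. This determines the large sizes for which [KP16, Lemma 4.11] remains true (Corollary 3.7). Examples 3.8 and 3.9 show that the multiplier $q$ and the linear growth of the size bound are both needed.

Section 4 treats linear pencils of size $N$. For $k>\binom N2$ there are exactly two obstructions to invertibility, analogous to those of Hall and Tutte in matching theory. We also obtain a symmetric counterpart of the Helton–Klep–Volčič irreducibility theorem, and give examples that limit further extensions.

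## 2. Preliminaries

### 2.1. Notation

Let $\mathbb R\langle\underline X\rangle$ be the free algebra on $\underline X=(X_1,\dots,X_n)$, with the involution $*$ that reverses words. We call $p$ a *factor* of $f$ if $f=gph$ for some polynomials $g,h$. A nonconstant polynomial is *irreducible* if it is not a product of two nonconstant ones. For a tuple $\underline A$ of complex matrices, $f(\underline A^t)=f^*(\underline A)^t$.

We write $\mathbb S_k$ for the real symmetric $k\times k$ matrices. A polynomial, or a square matrix of polynomials, is *singular on* $\mathbb S_k^n$ if all its values there are singular.

### 2.2. Symmetrizable tuples

A tuple $\underline A\in M_k(\mathbb C)^n$ is *symmetrizable* if there is an invertible symmetric $J$ with all $JA_i$ symmetric. Writing $J=G^tG$, we see that the matrices $GA_iG^{-1}$ are complex symmetric. Since $\mathbb S_k^n$ is Zariski dense in the complex symmetric tuples,

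$$\operatorname{rank}f(\underline A)\le r_k(f)\quad\text{for every symmetrizable }\underline A.\tag{1}$$

### 2.3. Generic matrices and the free skew field

We rely on two classical results. The first holds because generic $m\times m$ matrices generate a division algebra.

**Theorem 2.1** (Amitsur; see [Row80, DM18]). *For any matrix $P$ over $\mathbb R\langle\underline X\rangle$, the maximal rank of $P(\underline A)$ over $\underline A\in M_m(\mathbb C)^n$ is divisible by $m$.*

The algebra $M_m(\mathbb C)$ has no polynomial identity of degree $<2m$. Hence a nonzero polynomial of degree $<2m$ is invertible at a generic point of $M_m(\mathbb C)^n$.

**Theorem 2.2** (Cohn, Amitsur; see [Coh06, Ami66] and [HKV22, §2]). *The algebra $\mathbb R\langle\underline X\rangle$ embeds in a skew field $\mathcal U$, and the following hold for matrices over $\mathbb R\langle\underline X\rangle$.*

(a) *A matrix of rank $r$ over $\mathcal U$ is a product $PQ$ of polynomial matrices, where $P$ has $r$ columns.*

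(b) *A square matrix that is invertible over $\mathcal U$ is invertible at some tuple of complex matrices.*

(c) *If $\alpha\beta=0$ for a nonzero row $\alpha$ and a column $\beta$ of length two, then the second entry of $E\beta$ is zero for some $E\in\operatorname{GL}_2(\mathbb R\langle\underline X\rangle)$.*

## 3. Singular Noncommutative Polynomials

### 3.1. A lower bound on the rank

Even sizes are handled by the standard device of pairing a tuple with its transpose.

**Proposition 3.1.** *Let $f\ne0$ have degree $d$. If $2m>d$, then $r_{2m}(f)=2m$ and $r_{2m+1}(f)\ge2m$.*

*Proof.* For generic $\underline A\in M_m(\mathbb C)^n$, both $f(\underline A)$ and $f(\underline A^t)$ are invertible. The tuple $\underline A\oplus\underline A^t$ is symmetrizable with $J=\left[\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right]$, and $\underline A\oplus\underline A^t\oplus0$ is symmetrizable with $J\oplus1$. Apply (1). ∎

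### 3.2. Odd sizes

The following is our main result.

**Theorem 3.2.** *For $f\in\mathbb R\langle\underline X\rangle$ of degree $d\ge1$, the following are equivalent:*

(i) *$f$ is singular on $\mathbb S_k^n$ for every odd $k$;*

(ii) *$f$ is singular on $\mathbb S_k^n$ for some odd $k>6d$;*

(iii) *$f$ has a quasi-skew factor.*

*If they hold, every factorization of $f$ into irreducibles contains a quasi-skew term $p$, whose multiplier $q$ can be chosen with $\deg q<\deg p$.*

The proof needs three lemmas. The first is a version of the Derksen–Makam bound for entries of arbitrary degree. As in [DM17], we lower the size by one and use divisibility of the rank. Their concavity argument is replaced here by a degree count.

**Lemma 3.3.** *Let $P$ be a square matrix over $\mathbb R\langle\underline X\rangle$ that is invertible over $\mathcal U$. Suppose the entries in its $r$-th row have degree at most $d_r$, and put $D=\sum_r d_r$. Then for every $m>D$, the matrix $P$ is invertible at some point of $M_m(\mathbb C)^n$.*

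*Proof.* By Theorem 2.2(b) and direct sums, $P$ takes invertible values in arbitrarily large sizes. It therefore suffices to pass from size $m+1$ to size $m$ when $m>D$.

In size $m+1$, the determinant $\det P(\underline A)$ is a nonzero polynomial of degree at most $D(m+1)$ in the entries of $\underline A$. Choose one of its monomials. For some index $v$, this monomial has degree at most $D$ in the entries of the $v$-th rows of $A_1,\dots,A_n$. After conjugating by a permutation, we may assume $v=m+1$.

Let $\underline A(\tau)$ arise from $\underline A$ by multiplying the last row of every $A_i$ by $\tau$. For generic $\underline A$, the polynomial $\det P(\underline A(\tau))$ vanishes to order at most $D$ at $\tau=0$. The order of vanishing of a determinant is at least the corank, so
$$\dim\ker P(\underline A(0))\le D.$$

The tuple $\underline A(0)$ leaves $\mathbb C^m\oplus0$ invariant. Its restriction $\underline A'$ therefore satisfies $\dim\ker P(\underline A')\le D<m$. By Theorem 2.1 the generic corank in size $m$ is a multiple of $m$, so it is zero. ∎

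Next let $p\neq0$ have no constant or linear terms. Write
$$p=\sum_{i,j}X_i\,p_{ij}\,X_j,\qquad a_i=\sum_jp_{ij}X_j,\qquad b_j=\sum_iX_i\,p_{ij}.$$
Then
$$p=\sum_iX_ia_i=\sum_jb_jX_j,\qquad p^*=\sum_iX_ib_i^*=\sum_ja_j^*X_j.\tag{2}$$
To $p$ we attach the $(n+2)\times(n+2)$ matrix
$$
M_p=\begin{bmatrix}p&0&(b_j)_j\\0&p^*&(a_j^*)_j\\(a_i)_i&(b_i^*)_i&(p_{ij}+p_{ji}^*)_{i,j}\end{bmatrix},
$$
where $i$ indexes rows and $j$ indexes columns.

**Lemma 3.4.** *Suppose $p\ne0$ is singular on $\mathbb S_{2m+1}^n$, where $m\ge3\deg p$. Then $p$ has no constant or linear terms, and $M_p$ has rank $2$ over $\mathcal U$.*

*Proof.* Evaluating at scalar multiples of the identity shows that $p$ vanishes on $\mathbb R^n$. This gives the first claim.

Take $\underline A\in M_m(\mathbb C)^n$ generic, so that $p(\underline A)$ and $p^*(\underline A)$ are invertible. For $\beta_i,\gamma_i\in\mathbb C^m$ and $\tau\in\mathbb C$, put
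$$
Z_i=\begin{bmatrix}A_i&0&\tau\beta_i\\0&A_i^t&\tau\gamma_i\\\tau\gamma_i^t&\tau\beta_i^t&0\end{bmatrix}
=\begin{bmatrix}B_i&\tau y_i\\\tau z_i^t&0\end{bmatrix},\qquad B_i=A_i\oplus A_i^t.
$$
This tuple is symmetrizable with the matrix $J\oplus1$ from Proposition 3.1. Hence $p(\underline Z)$ is singular by (1). Expanding in $\tau$ gives
$$
p(\underline Z)=\begin{bmatrix}
p(\underline B)+O(\tau^2)&\tau\sum_jb_j(\underline B)y_j+O(\tau^3)\\[2pt]
\tau\sum_iz_i^ta_i(\underline B)+O(\tau^3)&\tau^2\sum_{i,j}z_i^tp_{ij}(\underline B)y_j+O(\tau^4)
\end{bmatrix}.
$$
For small $\tau$ the upper left block is invertible, so its scalar Schur complement is zero. With $h_{ij}=p_{ij}-a_ip^{-1}b_j$, the coefficient of $\tau^2$ yields
$$
0=\sum_{i,j}z_i^th_{ij}(\underline B)y_j=\sum_{i,j}\gamma_i^t\big(h_{ij}(\underline A)+h_{ji}(\underline A^t)^t\big)\beta_j.
$$
The vectors $\beta_j,\gamma_i$ are arbitrary. Thus, for all $i,j$, the expression
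$$p_{ij}+p_{ji}^*-a_i\,p^{-1}b_j-b_i^*(p^*)^{-1}a_j^*\tag{3}$$
vanishes at $\underline A$.

Now (3) is the Schur complement of $\operatorname{diag}(p,p^*)$ in
$$\begin{bmatrix}p&0&b_j\\0&p^*&a_j^*\\a_i&b_i^*&p_{ij}+p_{ji}^*\end{bmatrix}.$$
This matrix is therefore singular at a generic point of $M_m(\mathbb C)^n$, and hence at every point. Its row degrees sum to at most $3\deg p-1<m$. By Lemma 3.3 it is not invertible over $\mathcal U$, so (3) is zero in $\mathcal U$. The expressions (3) are the entries of the Schur complement of $\operatorname{diag}(p,p^*)$ in $M_p$, whence $M_p$ has rank $2$. ∎

**Lemma 3.5.** *Let $p$ be irreducible without constant or linear terms, and suppose $M_p$ has rank $2$ over $\mathcal U$. Then $(pq)^*=-pq$ for some $q$ with $q(0)=1$ and $\deg q<\deg p$.*

*Proof.* By Theorem 2.2(a), $M_p=PQ$, where $P$ has two columns. Let $P_0$ consist of the first two rows of $P$, and $Q_0$ of the first two columns of $Q$. Then $P_0Q_0=\operatorname{diag}(p,p^*)$.

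The second row of $P_0$ is nonzero and annihilates the first column of $Q_0$. Using Theorem 2.2(c), replace $P,Q$ by $PE^{-1},EQ$ so that $Q_0$ is upper triangular. Its upper left entry is nonzero, so $P_0$ is upper triangular too:
$$P_0=\begin{bmatrix}g'&v\\0&w\end{bmatrix},\qquad Q_0=\begin{bmatrix}g&u\\0&w'\end{bmatrix},\qquad g'g=p,\quad ww'=p^*.$$
The first column of $M_p=PQ$ shows that $g$ is a right divisor of every $a_i$. The second row shows that $w$ is a left divisor of every $a_j^*$. Some $a_i$ is nonzero, so $g$ and $w$ have degree less than $\deg p$. As $p$ and $p^*$ are irreducible, $g$ and $w$ are constants. Rescaling, we may assume $g=w=1$.

Comparing further entries of $M_p=PQ$, we obtain polynomials $\xi_i,\eta_j$ with
$$pu+vp^*=0,\qquad b_i^*=a_iu+\xi_ip^*,\qquad b_j=p\eta_j+va_j^*.\tag{4}$$
Multiply the second identity by $X_i$ on the left and the third by $X_j$ on the right, and sum. By (2) and the first identity in (4),
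$$p^*=\Big(\sum_iX_i\xi_i-v\Big)p^*,\qquad p=p\Big(\sum_j\eta_jX_j-u\Big).$$
Hence $u(0)=v(0)=-1$. Put $q=-(u+v^*)/2$. Then $q(0)=1$, and adding $pu+vp^*=0$ to its adjoint gives $pq+q^*p^*=0$.

It remains to lower the degree. Suppose $\deg q\ge\deg p$, and let $\hat p,\hat q$ be the leading homogeneous parts. They satisfy $\hat p\hat q=-\hat q^*\hat p^*$. Fix a word occurring in $\hat p$ and compare the terms on both sides that begin with it. This gives $\hat q=s\hat p^*$ for a homogeneous $s$. Substituting back, we find $s^*=-s$. Thus $p(q-sp^*)$ is again skew-symmetric, and $q-sp^*$ has constant term $1$ and smaller degree than $q$. Repeat until $\deg q<\deg p$. ∎

*Proof of Theorem 3.2.* Assume (iii), and let $p$ be a quasi-skew factor with multiplier $q$. For odd $k$ we have $\det p(\underline A)\det q(\underline A)=0$ on $\mathbb S_k^n$. The second determinant is a polynomial with value $1$ at the origin, so the first vanishes identically. This gives (i), which clearly implies (ii).

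Assume (ii), write $k=2m+1$, and factor $f$ into irreducibles. The determinant is multiplicative, so one of the terms $p$ is singular on $\mathbb S_k^n$. Since $m\ge3d\geq3\deg p$, Lemmas 3.4 and 3.5 apply to $p$. They give (iii) and the last assertion. ∎

**Remark 3.6.** Given one factorization of $f$ into irreducibles, condition (iii) is tested by solving a finite linear system for each term. If $f$ is homogeneous, then so are its factors, and the lowest homogeneous part of $pq$ is $p$. In this case (iii) says that $f$ has a skew-symmetric factor.

### 3.3. Strictly feasible points

We can now replace the powers of two in [KP16, Lemma 4.11].

**Corollary 3.7.** *Let $d\geq1$, and let $S$ be a finite set of nonzero symmetric polynomials of degree at most $d$. Assume that in every size they are positive semidefinite on a neighborhood of $0$.*

(a) *For every even $k>d$ there is $\underline A\in\mathbb S_k^n$ with $g(\underline A)\succ0$ for all $g\in S$.*

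(b) *For odd $k>6d$, such a point exists if and only if no $g\in S$ has a quasi-skew factor.*

*Proof.* Near $0$, positive definiteness of $g(\underline A)$ is equivalent to invertibility. So the required point exists precisely when $\prod_{g\in S}\det g(\underline A)$ is a nonzero polynomial. Apply Proposition 3.1 and Theorem 3.2. ∎

### 3.4. Examples

We write $[a,b]=ab-ba$. In every size $k$ there are $B,C\in\mathbb S_k$ such that $[B,C]$ has corank $0$ for even $k$ and corank $1$ for odd $k$. Indeed, take direct sums of two noncommuting symmetric $2\times2$ matrices, adding a zero block if $k$ is odd.

**Example 3.8** (the multiplier is needed). Let $a=[X_1,X_2]$, $b=[X_3,X_4]$, $c=[X_5,X_6]$, and
$$p=abc+a+c.$$
Then
$$p(1+ba)=a+c+aba+(abc+cba)+abcba$$
is skew-symmetric, so $p$ is singular in every odd size.

However, $p$ has no skew-symmetric factor. Since $p^*\ne-p$, it suffices to check that $p$ is irreducible. Suppose $p=gh$ with $g,h$ nonconstant. As $p$ has degree one in each variable, $g$ and $h$ involve disjoint sets of variables, and no cancellation occurs in the product. The word $X_1X_2\cdots X_6$ puts $X_1$ in $g$ and $X_6$ in $h$. The words $X_2X_1$ and $X_6X_5$ then put $X_2$ in $g$ and $X_5$ in $h$. These two words also force $h(0)\ne0$ and $g(0)\ne0$, contradicting $p(0)=0$.

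**Example 3.9** (the size bound must be linear). Let $d$ be a positive multiple of $4$, and let
$$s_d=\sum_{\pi}\operatorname{sgn}(\pi)\,Y_{\pi(1)}\cdots Y_{\pi(d)}$$
be the standard polynomial. It is symmetric, and it vanishes in all sizes $k\le d/2$ by the Amitsur–Levitzki theorem [Row80]. Hence
$$f=[X_1,X_2]+s_d$$
is singular in every odd size $k<d/2$, although it takes invertible values in every even size.

Now let $k>d+1$ be odd, and choose $B,C\in\mathbb S_k$ with $\ker[B,C]=\mathbb Rv$. By Proposition 3.1, $s_d$ has a nonzero value $H\in\mathbb S_k$. After an orthogonal conjugation of its arguments, $v^tHv\ne0$. Then $\det([B,C]+\tau H)$ has a simple zero at $\tau=0$, so $f$ takes an invertible value in size $k$. Consequently $f$ has no quasi-skew factor. The number $6d$ in Theorem 3.2 therefore cannot be replaced by anything smaller than $d/2-1$.

## 4. Determinants of Linear Pencils on Symmetric Matrices

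### 4.1. Notation and terminology

Let $L=\sum_iC_iX_i$ with $C_i\in M_N(\mathbb C)$. For a subspace $U\subseteq\mathbb C^N$, put $LU=\sum_iC_iU$. We call $U$ *shrunk* if $\dim LU<\dim U$. A pencil with a shrunk subspace is singular in every size.

We call $L$ *indecomposable* if $L\ne0$ and $\dim LU>\dim U$ whenever $0\ne U\ne\mathbb C^N$. In this case $L\mathbb C^N=\mathbb C^N$. A pencil without shrunk subspaces becomes block triangular, with indecomposable diagonal blocks, after changes of basis on both sides. To see this, split off a minimal nonzero $U$ with $\dim LU=\dim U$ and use induction.

Finally, $L$ has *skew type* if all $TC_i$ are skew-symmetric for some invertible $T$.

### 4.2. A trichotomy

**Theorem 4.1.** *Let $L$ be an indecomposable pencil of size $N$, and let $k>\binom N2$. Regard $\det L(\underline A)$ as a complex polynomial in the entries of symmetric $k\times k$ matrices $A_1,\dots,A_n$.*

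(a) *If $L$ does not have skew type, the determinant is irreducible.*

(b) *If $L$ has skew type and $Nk$ is even, the determinant is a nonzero constant times the square of an irreducible Pfaffian.*

(c) *If $L$ has skew type and $Nk$ is odd, the determinant is zero and the generic corank is $1$.*

The proof counts pairs consisting of a tuple and a kernel vector, a method familiar from general representations of quivers [Sch92]. Let $\mathcal V$ be the space of $n$-tuples of complex symmetric $k\times k$ matrices. We let $L(\underline A)$ act on $\mathbb C^{N\times k}$ by $\phi\mapsto\sum_iC_i\phi A_i$, and we use the bilinear pairing $\langle\psi,\phi\rangle=\operatorname{tr}(\psi^t\phi)$. For fixed $\phi$, define the linear map
$$\ell_\phi:\mathcal V\to\mathbb C^{N\times k},\qquad \underline A\mapsto L(\underline A)\phi.$$
In the next two lemmas, $L$ and $k$ are as in Theorem 4.1.

**Lemma 4.2.** *The tuples $\underline A$ for which $\ker L(\underline A)$ contains a nonzero matrix of rank less than $N$ form a set of codimension at least $2$ in $\mathcal V$.*

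*Proof.* Let $\phi$ have rank $w$, where $1\le w<N$. We estimate $\operatorname{rank}\ell_\phi$. Since $\mathcal V$ is invariant under congruence, we may assume that the columns of $\phi$ are $\phi_1,\dots,\phi_w,0,\dots,0$.

Let $\mathcal V_j$ consist of the tuples supported in the upper left $j\times j$ corner. The $j$-th column of $\ell_\phi(\underline A)$ vanishes on $\mathcal V_{j-1}$. On $\mathcal V_j$ it ranges over $L\operatorname{span}(\phi_1,\dots,\phi_{\min(j,w)})$, which has dimension at least $\min(j,w)+1$. Summing over $j$ gives
$$\operatorname{rank}\ell_\phi\ge\tfrac12w(w+3)+(k-w)(w+1).$$
Up to scalars, the matrices of rank $w$ form a variety of dimension $w(N+k-w)-1$. The union of the spaces $\ker\ell_\phi$ over this variety thus has codimension at least
$$k+1-\sum_{j=1}^w(N-j)\ \ge\ k+1-\binom N2\ \ge\ 2.\qquad∎$$

**Lemma 4.3.** *Let $\mathcal T=\{T\mid \text{all }TC_i\text{ are skew-symmetric}\}$. Then $\dim\mathcal T=1$ if $L$ has skew type, and $\mathcal T=0$ otherwise. If $\operatorname{rank}\phi=N$, the annihilator of the range of $\ell_\phi$ is $\{T^t\phi\mid T\in\mathcal T\}$.*

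*Proof.* Let $0\ne T\in\mathcal T$. From $TC_i=-C_i^tT^t$ we get $L(\ker T^t)\subseteq\ker T$. The two kernels have equal dimension, so indecomposability makes $T$ invertible. A complex linear space of matrices whose nonzero elements are all invertible has dimension at most one. This proves the first claim.

A matrix $\psi$ annihilates the range of $\ell_\phi$ if and only if all $\psi^tC_i\phi$ are skew-symmetric. In that case $\phi y=0$ implies $(\psi y)^tC_i\phi=0$ for all $i$. As $\phi$ is onto and $L\mathbb C^N=\mathbb C^N$, it follows that $\psi y=0$. Hence $\psi=T^t\phi$ for some $T$. Finally, $\phi^tTC_i\phi$ is skew-symmetric exactly when $TC_i$ is. ∎

*Proof of Theorem 4.1.* Note that $k\ge N$, and put $\epsilon=\dim\mathcal T$. By Lemma 4.3,
$$\mathcal I=\{(\underline A,[\phi])\mid\operatorname{rank}\phi=N,\ L(\underline A)\phi=0\}$$
is a vector bundle over a nonempty open subset of $\mathbb P^{Nk-1}$. It is irreducible of dimension $\dim\mathcal V-1+\epsilon$.

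Let $\mathcal Z\subseteq\mathcal V$ be the zero set of the determinant. It contains $0$, and each of its components has codimension at most one. By Lemma 4.2, at a generic point of each component all nonzero kernel elements have rank $N$. So $\mathcal Z$ is the closure of the projection of $\mathcal I$, and is irreducible. If $c\ge1$ is the generic corank on $\mathcal Z$, the generic fiber of this projection is $\mathbb P^{c-1}$. Comparing dimensions gives
$$c=\epsilon+\operatorname{codim}\mathcal Z.\tag{5}$$

Suppose $\epsilon=0$. Then $c=1$ and $\mathcal Z$ is a hypersurface. At a generic point of $\mathcal Z$, let $\phi$ span the kernel and let $\psi$ span the annihilator of the range of $L(\underline A)$. The differential of the determinant there is a nonzero multiple of
$$\underline H\mapsto\langle\psi,\ell_\phi(\underline H)\rangle.\tag{6}$$
This functional is nonzero by Lemma 4.3. The determinant therefore has no repeated factor, which proves (a).

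Suppose $\epsilon=1$. Multiplying $L$ by an invertible $T$, we may assume that all $C_i$ are skew-symmetric. Then $\mathcal T=\mathbb CI$, the operator $L(\underline A)$ is skew-symmetric, and $c\equiv Nk\pmod2$. If $Nk$ is odd, (5) gives $c=1$ and $\mathcal Z=\mathcal V$, proving (c).

If $Nk$ is even, (5) gives $c=2$, and $\mathcal Z$ is a hypersurface. At a generic point of $\mathcal Z$, the differential of the Pfaffian is a nonzero multiple of (6), where now $\phi,\psi$ is a basis of the kernel. It is nonzero by Lemma 4.3, because $\psi\notin\mathbb C\phi$. So the Pfaffian is irreducible, proving (b). ∎

Applying the theorem to the diagonal blocks of a triangular form gives the following criterion.

**Corollary 4.4.** *Let $L$ be a pencil of size $N$, and let $k>\binom N2$. Then $L$ is singular on $\mathbb S_k^n$ if and only if one of the following holds:*

(a) *$L$ has a shrunk subspace;*

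(b) *$L$ has no shrunk subspace, $k$ is odd, and one of its indecomposable diagonal blocks has odd size and skew type.*

The corollary also covers affine pencils, by homogenization with a new variable $X_0$. Indeed, a generic complex symmetric $A_0$ is congruent to the identity.

### 4.3. Examples

The first example shows that Corollary 4.4 can fail for all odd $k<(N-1)/3$. It is a Tutte matrix [Tut47] evaluated at symmetric matrices.

**Example 4.5.** Let $m\ge3$ be odd, $N=3m+1$, and $e=(0,0,1)^t$. Put
$$
\Delta_j=\begin{bmatrix}0&X_j&Y_j\\-X_j&0&Z_j\\-Y_j&-Z_j&0\end{bmatrix},\qquad
L=\begin{bmatrix}0&W_1e^t&\cdots&W_me^t\\-W_1e&\Delta_1\\\vdots&&\ddots\\-W_me&&&\Delta_m\end{bmatrix}.
$$
We claim that $L$ is singular in size $k$ exactly when $k$ is odd and $k<m$. Write vectors as $(z,y_1,\dots,y_m)$.

For odd $k$, every value of $\Delta_j$ has a nonzero kernel. The vectors with $z=0$ and $y_j\in\ker\Delta_j$ form a space of dimension at least $m$. The first block row imposes only $k$ conditions on it, so $L$ is singular if $k<m$.

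For the converse, evaluate every $(X_j,Y_j,Z_j)$ at $(I,B,C)$, with $B,C$ as in Subsection 3.4. Then
$$\ker\Delta_j=\{(Cv,-Bv,v)\mid[B,C]v=0\}.$$
For $k=2$, take $W_1=I$ and the other $W_j=0$. A kernel vector of $L$ has $y_j=0$ for $j>1$, and the first block row kills the last component of $y_1$. The next three block rows then give $y_1=0$ and $z=0$.

For $k=m$, let $v$ span $\ker[B,C]$, and choose symmetric $W_j$ such that the vectors $W_jv$ form a basis. Pairing the equations involving $\Delta_j$ with $(Cv,-Bv,v)$ gives $v^tW_jz=0$ for all $j$, so $z=0$. Then $y_j=\lambda_j(Cv,-Bv,v)$, and the first block row gives $\lambda_j=0$ for all $j$. Direct sums of the tuples of sizes $2$ and $m$ complete the proof of the claim.

For a single polynomial, the factors determine the generic rank in large odd size. For matrices of polynomials, the diagonal blocks of a triangular form do not.

**Example 4.6.** Let $B_1,\dots,B_r\in M_N(\mathbb R)$, and let $\rho$ be the largest rank in their linear span. With $s=[X_1,X_2]$, put
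$$F=\begin{bmatrix}sI_N&\sum_jB_jY_j\\0&sI_N\end{bmatrix}.$$
At a generic symmetric tuple of odd size, $\ker s=\mathbb Rv$ and the range of $s$ is $v^\perp$. The second component of a kernel vector of $F$ has the form $\zeta\otimes v$. It can be completed to a kernel vector exactly when
$$\sum_j(v^tY_jv)B_j\,\zeta=0,$$
and the completions then form an affine space of dimension $N$. The scalars $v^tY_jv$ are arbitrary, so the generic corank of $F$ is $2N-\rho$. Determining such ranks thus includes Edmonds' problem [Edm67] of finding the largest rank in a linear space of matrices.

## 5. Concluding Remarks

For polynomials of degree $d$ and matrix sizes $k>6d$, the powers of two in [KP16] can be replaced by a parity condition, and that condition matters exactly when there is a quasi-skew factor. The linear order of this bound is optimal if the number of variables is unrestricted.

We have not determined the best constants. They lie between $1/2$ and $1$ for even sizes, and between $1/2$ and $6$ for odd sizes. For pencils, a gap remains between the linear lower bound of Example 4.5 and the quadratic upper bound of Corollary 4.4.
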